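# A Uniform Central Limit Criterion And Two-Sided Error Bounds For Covariance Functions With Independent Scores Having More Than Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the supremum norm error of the sample covariance function of a process with infinitely many independent standardized scores. The scores have uniformly bounded moments of some order $p>4$, and their squares have variances bounded away from zero. For a uniformly convergent series of continuous functions, we prove that the sample covariance satisfies the uniform central limit theorem if and only if the sample mean does and an explicit functional of the largest scores is $o(n^{1/2})$. For every sample size and every index set, we also bound the expected error from above and below by three simpler suprema. The bounds agree up to constants when the squared scores have log-convex tails, as they do for all Gaussian scale mixtures. In general they agree up to a factor $\log^2(en)$, and a gap of order $\log n/\log\log n$ can occur. Under the criterion, and conditions on the knots and the bias, spline confidence envelopes computed from dense noisy data are asymptotically valid.

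Keyword: confidence envelope, covariance function, functional data, generic chaining, heavy tails, Karhunen-Loève representation, transportation inequality.

## 1 Introduction

Global inference on a covariance function rests on the maximal deviation of its estimator. Cao, Wang, Li and Yang [5] derived the limit law of this deviation for tensor product splines and used it to build simultaneous confidence envelopes. Their curves have finitely many smooth eigenfunctions, and independent scores with more than four moments. Two basic questions arise once finite rank and smoothness are removed. Exactly when does the Gaussian limit exist? How large is the maximal deviation at a given sample size?

We consider independent copies $X_1,\dots,X_n$ of
$$X(x)=\sum_{k\ge1}\xi_k\phi_k(x),\qquad x\in\mathcal X, \tag{1}$$
and denote the scores of $X_i$ by $\xi_{ik}$. The set $\mathcal X$ is arbitrary and the $\phi_k$ need not be orthogonal. The covariance function and its sample version are
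$$G=\sum_k\phi_k\otimes\phi_k,\qquad \bar G=n^{-1}\sum_{i=1}^nX_i\otimes X_i,$$
where $(f\otimes g)(x,x')=f(x)g(x')$. In dense functional data, $\mathcal X=[0,1]$ and one observes
$$Y_{ij}=m(j/N)+X_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad i\le n,\ j\le N. \tag{2}$$

The functional data literature provides sufficient conditions for the Gaussian limit. For example, [2] assumes Hölder paths with a moment bound on the Hölder constant, and [4] develops inference across sampling regimes.

For Gaussian processes, Koltchinskii and Lounici [11] determined the expected maximal deviation up to constants. Bounds on general index sets are also known when all moments are finite ([7, 12, 14]). With only finitely many moments, the sharp results known to us concern Euclidean balls and ellipsoids ([10, 15, 21]); see [8] for sparse vectors. The estimator of [1] has an error of Gaussian size on any index set, but it is not the sample covariance.

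In this paper we assume independent scores with uniformly bounded $p$th moments, $p>4$, and with $\operatorname{var}(\xi_k^2)$ bounded below. We answer the first question by a necessary and sufficient condition, for every uniformly convergent series (1) of continuous functions. We answer the second up to a factor $\log^2(en)$, and up to constants under a convexity condition on the tails. The latter result extends the formula of [11] to polynomial tails on arbitrary index sets. For Student scores with more than four degrees of freedom, the error is a sum of three explicit powers of $n$, and uniform convergence of (1) already implies the Gaussian limit.

Section 2 states the main results, and Section 3 describes the structure of the error. Section 4 gives a data-driven envelope. Section 5 contains two examples showing that the statements cannot be simplified. The remaining proofs are in the Appendix.

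## 2 Main results

Write $|\cdot|$ for the Euclidean norm and $|\cdot|_r$ for the $\ell_r$ norm. An expected supremum means the supremum of the expected maxima over finite subsets, which is the usual value for separable processes. Let $R=\sup_xG(x,x)^{1/2}\in(0,\infty)$, and let $X_1',\dots,X_n'$ be an independent second sample. Define
$$M_n=\sup_xE\Big\|\sum_{i=1}^nX_i'(x)X_i\Big\|_\infty,\qquad W_n=\sup_{|u|=1}E\Big\|\sum_{i=1}^nu_iX_i\Big\|_\infty,\qquad H_n=E\Big\|\sum_k\phi_k^2\max_{i\le n}\xi_{ik}^2\Big\|_\infty .$$
Each norm is the supremum over $\mathcal X$ of a process that is linear in independent variables, conditionally so in the case of $M_n$. Our assumptions are as follows.

(A1) *The scores are independent, with $E\xi_k=0$ and $E\xi_k^2=1$. For some $p>4$ and $K\ge1$, all $k$ satisfy $E|\xi_k|^p\le K$ and $\operatorname{var}(\xi_k^2)\ge1/K$.*

(A2) *Let $v_k(y)$ be the $(1-e^{-y})$-quantile of $1+\xi_k^2$. For each $k$, some nondecreasing convex function on $[0,\infty)$ lies between $v_k$ and $Kv_k$ on $(0,\infty)$.*

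(A3) *$\mathcal X=[0,1]$, each $\phi_k$ is continuous, and (1) converges uniformly almost surely.*

Assumption (A1) is the score condition of [5], made uniform in $k$, together with a nondegeneracy condition. The scores need not be symmetric or identically distributed.

Assumption (A2) holds whenever $x\mapsto P(\xi_k^2>x)$ is log-convex. It therefore holds for every Gaussian scale mixture, including the Gaussian, Laplace, logistic and Student laws. It also holds for uniformly bounded scores, and for any fixed law for which this function is eventually log-convex, such as the standardized gamma and lognormal laws.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $p$ and $K$. Put $L_n=1$ when (A2) is assumed, and $L_n=\log^2(en)$ otherwise.

**Theorem 2.1.** *Under Assumption (A1), for every $\mathcal X$ and every $n\ge1$,*
$$M_n+W_n^2+H_n\ \lesssim\ nE\|\bar G-G\|_\infty\ \lesssim\ M_n+L_n(W_n^2+H_n).$$
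*In particular, under (A1) and (A2),*
$$E\|\bar G-G\|_\infty\asymp n^{-1}(M_n+W_n^2+H_n).$$

The next theorem characterizes the existence of the Gaussian limit. It does not need (A2).

**Theorem 2.2.** *Under Assumptions (A1) and (A3), the following are equivalent.*

(a) *$n^{1/2}(\bar G-G)$ converges weakly in $C([0,1]^2)$.*

(b) *$n^{-1/2}\sum_{i\le n}X_i$ converges weakly in $C[0,1]$, and $H_n=o(n^{1/2})$.*

Both theorems become explicit for polynomial tails. Let $w=E\|\sum_kg_k\phi_k\|_\infty$, where the $g_k$ are independent $N(0,1)$ variables, and let $\mu=E\|X\|_\infty$.

**Corollary 2.1.** *Suppose that the scores are independent and standardized, and that $K^{-1}x^{-\nu}\le P(|\xi_k|>x)\le Kx^{-\nu}$ for all $k$ and $x\ge1$, where $\nu>4$. Then, with constants depending only on $\nu$ and $K$,*
$$E\|\bar G-G\|_\infty\asymp\frac{Rw}{n^{1/2}}+\frac{\mu^2}{n}+\frac{E\|\sum_k\xi_k^2\phi_k^2\|_\infty}{n^{1-2/\nu}}. \tag{3}$$
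*If (A3) also holds, then so do (a) and (b) of Theorem 2.2.*

**Remark 1.** *For Gaussian scores, $M_n\asymp n^{1/2}Rw$, $W_n=w$ and $H_n\lesssim w^2+R^2\log(en)$. Theorem 2.1 then reduces to the formula $Rw/n^{1/2}+w^2/n$ of [11].*

We now return to the data (2). Let $\mathcal S$ be the space of tensor product splines of a fixed order, at least 2, with $N_{\rm s}$ equally spaced interior knots in each coordinate. For an array $z=(z_{jj'})$, put
$$\Pi z=\operatorname*{argmin}_{f\in\mathcal S}\sum_{j\ne j'}\{z_{jj'}-f(j/N,j'/N)\}^2 .$$
Let $\hat G=\Pi S$, where $S_{jj'}=n^{-1}\sum_i(Y_{ij}-\bar Y_j)(Y_{ij'}-\bar Y_{j'})$. This is the estimator of [5], centered by sample means as in [2].

(A4) *The $\varepsilon_{ij}$ are i.i.d. with mean 0 and variance 1, and are independent of the scores. The function $\sigma$ is bounded and $\min_xG(x,x)>0$. Also $N_{\rm s}\to\infty$, $N_{\rm s}^3=o(N)$ and $\inf_{f\in\mathcal S}\|G-f\|_\infty=o(n^{-1/2})$.*

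Let $\mathbb G$ be the limit in Theorem 2.2(a), and let $V(x,x')=\operatorname{var}\{X(x)X(x')\}$. Denote by $Q_{1-\alpha}$ the $(1-\alpha)$-quantile of $\|V^{-1/2}\mathbb G\|_\infty$.

**Corollary 2.2.** *Under Assumptions (A1), (A3), (A4) and condition (b) of Theorem 2.2, $\|\hat G-\bar G\|_\infty=o_p(n^{-1/2})$. For $\alpha\in(0,1)$, the envelope $\hat G\pm n^{-1/2}Q_{1-\alpha}V^{1/2}$ covers $G$ on all of $[0,1]^2$ with probability tending to $1-\alpha$.*

## 3 Error structure for the sample covariance

As in [5], we separate products of different scores from squares of scores. Thus $n(\bar G-G)=\mathcal U_1+\mathcal U_2$, where
$$\mathcal U_1=\sum_i\sum_{k\ne l}\xi_{ik}\xi_{il}\,\phi_k\otimes\phi_l,\qquad \mathcal U_2=\sum_i\sum_k(\xi_{ik}^2-1)\,\phi_k\otimes\phi_k .$$

**Proposition 3.1.** *Under Assumption (A1),*
$$E\|\mathcal U_2\|_\infty\lesssim R\,E\Big\|\sum_{i\le n}X_i\Big\|_\infty+H_n+(W_n^2+H_1)\log(en).$$
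*Under (A1) and (A2), the last term can be omitted.*

The main obstacle in bounding $\mathcal U_1$ is that a few curves may be very large at a common point, and polynomial tails are too weak for a union bound. The next proposition controls such points. Let $q=(p+4)/2$, and let $|z|_{(m)}$ be the Euclidean norm of the $m$ coordinates of $z$ that are largest in absolute value.

**Proposition 3.2.** *Under Assumption (A1), for $1\le m\le n$,*
$$E\sup_x\big|(X_i(x))_{i\le n}\big|_{(m)}\lesssim\{L_n(W_n^2+H_n)\}^{1/2}+R\,m^{1/2}(n/m)^{1/q}.$$

This is a bound by rows and columns, in the spirit of Seginer's theorem [18] for the spectral norm. To prove it, we sort the curves by their size at the worst point. Sorting adds only $O\{m\log(en/m)\}$ relative entropy to the first $m$ curves. Talagrand's transportation inequality [19] then couples the sorted sample with an unsorted one.

**Proposition 3.3.** *Under Assumption (A1),*
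$$E\|\mathcal U_1\|_\infty\lesssim E\Big\|\sum_{i\le n}X_i\otimes X_i'\Big\|_\infty\lesssim M_n+L_n(W_n^2+H_n).$$

The proof truncates each link of a chain at its own level. This device goes back to [17], and related chaining arguments appear in [1, 14]. Since $p>4$, the links fall into a bounded number of groups, and Proposition 3.2 is needed only once per group.

## 4 Implementation

The envelope in Corollary 2.2 involves the unknown $V$ and $Q_{1-\alpha}$. An envelope of constant width can be computed from the data alone. Draw independent $N(0,1)$ variables $g_1,\dots,g_n$, with average $\bar g$, and form
$$S^*_{jj'}=n^{-1}\sum_i(g_i-\bar g)(Y_{ij}-\bar Y_j)(Y_{ij'}-\bar Y_{j'}).$$
Let $\hat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\Pi S^*\|_\infty$ given the data.

**Proposition 4.1.** *Under the assumptions of Corollary 2.2, $P(\|\hat G-G\|_\infty\le\hat c_{1-\alpha})\to1-\alpha$.*

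No eigenfunction is estimated, and no number of components has to be chosen.

## 5 Examples

For a centered random function $Y$ with independent copies $Y_i$, put
$$\mathrm{CLT}(Y)=\sup_nn^{-1/2}E\Big\|\sum_{i\le n}Y_i\Big\|_\infty .$$

Both examples use a block of $d$ independent symmetric scores, with parameters $r\in\mathbb N$, $0<\rho\le1$ and $b>0$. With probability $\rho/d$, a score makes a *jump* to $\pm d^{1/p}$. Otherwise it is uniform on a symmetric interval, chosen to make the total variance one. For large $d$, (A1) holds with $K$ depending only on $p$.

The index set consists of all $t\in\{0,\pm1\}^d$ with $r$ nonzero entries, and $\phi_k(t)=bd^{-1/p}t_k$. By the Cauchy-Schwarz inequality, the jumps contribute at most $b(r\rho)^{1/2}|u|$ to $E\|\sum u_iX_i\|_\infty$. The remaining part contributes at most $Cbrd^{-1/p}(\log d)^{1/2}|u|$, which vanishes as $d\to\infty$.

**Example 1 (without (A2), the factor $L_n$ cannot be a constant).** Take $b=\rho=1$, and let $r$ be the largest integer with $r!\le n$. As $d\to\infty$, we have $R\to0$, $W_n^2\le r+o(1)$, $H_n\le r$ and $M_n\le n^{1/2}RW_n\to0$.

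The number of jumps in one curve tends in law to Poisson(1). So, with probability bounded below, some curve has at least $r$ jumps. Hence, for large $d$,
$$nE\|\bar G-G\|_\infty\ge E\max_i\|X_i\|_\infty^2-nR^2\gtrsim r^2 .$$
This exceeds $M_n+W_n^2+H_n$ by a factor of order at least $r\asymp\log n/\log\log n$.

**Example 2 (moments of $\|X\|_\infty$ cannot replace the condition on $H_n$).** Take independent blocks $l=1,2,\dots$ with $b=l^2$, $r=\lceil e^{l^3}\rceil$ and $\rho=1/(l^8r)$. Represent the index points by disjoint tent functions on $[0,1]$, of height one and congruent within each block. The $\phi_k$ are then continuous, and they are orthogonal by sign symmetry.

Choose $d\ge r$ so large that the part of block $l$ without jumps has supremum norm and CLT norm at most $l^{-2}$. Almost surely only finitely many jumps occur, so (A3) holds. Block $l$ has CLT norm at most $2l^{-2}$, so $X$ satisfies the central limit theorem. Moreover, $E\exp(\lambda\|X\|_\infty)<\infty$ for all $\lambda$, because $\sum_le^{-l^3+\lambda l^2}<\infty$.

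However, at $n=r/\rho$, order $r$ columns of block $l$ contain a jump with probability bounded below. Thus $H_n\gtrsim b^2r=n^{1/2}$ along a subsequence. By Theorem 2.2, $n^{1/2}(\bar G-G)$ does not converge weakly.

## APPENDIX

Throughout, $\epsilon,\epsilon_i,\epsilon_{ik}$ are independent random signs, and $\eta,\eta_i$ are independent standard exponential variables. We drop the index $n$ from $M_n,W_n,H_n$ when it is fixed.

### A.1 Preliminaries

For the bounds at fixed $n$, we may assume that $\mathcal X$ is finite and that there are $d<\infty$ scores. The general case follows by $L^2$ convergence of (1), by monotone convergence for $H$, and by taking suprema over finite subsets.

Put $T=\{\pm(\phi_k(x))_{k\le d}:x\in\mathcal X\}$. For a vector $v$ and a matrix $F$, let $\|v\|=\max_{t\in T}\langle v,t\rangle$ and $\|F\|=\max_{t,s\in T}t^{\rm T}Fs$. Let $\Xi=(\xi_{ik})$, with rows $\boldsymbol\xi_i$. A prime denotes an independent copy, except in Section A.3. Then
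$$n\|\bar G-G\|_\infty=\|\Xi^{\rm T}\Xi-nI\|,\qquad M=\max_{s\in T}E\|\Xi^{\rm T}\Xi's\|,\qquad W=\sup_{|u|=1}E\|\Xi^{\rm T}u\|.$$

By Rosenthal's and Hölder's inequalities, the $L^1$ and $L^p$ norms of $\langle\boldsymbol\xi_1,v\rangle$ are both of order $|v|$. Let $B=E\max_t\sum_{i,k}\epsilon_{ik}t_k$. Symmetrization and Jensen's inequality give
$$n^{1/2}R\lesssim B\lesssim E\Big\|\sum_i\boldsymbol\xi_i\Big\|\lesssim M/R. \tag{A.1}$$

Besides symmetrization, contraction and Gaussian comparison ([13, Chapters 3, 4, 6]), we use three standard results.

**(F1)** Hoffmann-Jørgensen's inequalities ([13, Section 6.2]). Let $Y_l$ be independent symmetric random vectors. Then
$$E\Big\|\sum Y_l\Big\|^2\lesssim\Big(E\Big\|\sum Y_l\Big\|\Big)^2+E\max\|Y_l\|^2 .$$
If $P(\|\sum Y_l\|>x)\le1/24$, then $E\|\sum Y_l\|\lesssim x+E\max\|Y_l\|$. An almost surely convergent series of independent vectors, symmetric or not, has a finite third moment if $\sup_l\|Y_l\|$ does.

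**(F2)** ([3, Theorem 6.12]). Let $Y=\max_t\sum_iY_{it}$, where $0\le Y_{it}\le\tau$ and the vectors $(Y_{it})_t$ are independent. Then $Ee^{Y/\tau}\le\exp(2EY/\tau)$.

**(F3)** ([19, Theorem 1.2]). Let $c(z,z')=\min(|z-z'|,|z-z'|^2)$, and let $\mathcal L$ be a finite product of standard Laplace laws. Every law $P$ has a coupling $(Z,Z')$ with $\mathcal L$ such that $E\sum_lc(Z_l,Z_l')\le C\,\mathrm{KL}(P\,\|\,\mathcal L)$, where $C$ is universal.

Let $Y^*$ be the decreasing rearrangement of $|Y|$. For $y\ge0$, the functional $\mathcal K_y(Y)=e^y\int_0^{e^{-y}}Y^*$ is a norm, and $\mathcal K_y(Y)\ge E|Y|$. Write $Y\prec\tilde Y$ if $\mathcal K_y(Y)\lesssim\mathcal K_y(\tilde Y)$ for all $y$. By the Hardy-Littlewood-Pólya theorem, this implies $E\varphi(|Y|)\le E\varphi(C|\tilde Y|)$ for every nondecreasing convex $\varphi$.

Applying this one coordinate at a time gives what we call *comparison*. For two families of independent variables with $Y_l\prec\tilde Y_l$, one has $E\Phi(Y)\lesssim E\Phi(\tilde Y)$ in either of the following cases:

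- the variables are centered and $\Phi$ is a seminorm (symmetrize first);
- the variables are nonnegative and $\Phi$ is convex, positively homogeneous and coordinatewise nondecreasing.

If $\lambda\ge1$ and $P(|Y|>x)\le\lambda P(|\tilde Y|>x)$ for all $x\ge0$, then $\mathcal K_y(Y)\le\lambda\mathcal K_y(\tilde Y)$. For nondecreasing $f\ge0$ we have $\mathcal K_y\{f(\eta)\}=Ef(y+\eta)$, and the tail criterion gives
$$\mathcal K_y\{f(\eta+r)\}\le e^r\mathcal K_y\{f(\eta)\},\qquad f(\eta+\log m)\prec\max_{i\le m}f(\eta_i). \tag{A.2}$$
Finally, $\mathcal K_y(\sum_{i\le n}\epsilon_i)\asymp\min\{n^{1/2}(1+y)^{1/2},n\}$. Therefore
$$Y\prec\sum_{i\le n}\epsilon_i\quad\text{if } |Y|\lesssim n\text{ and }Y\text{ is sub-Gaussian with variance factor}\lesssim n. \tag{A.3}$$

We next replace the scores by regular ones. Let $\psi_k^0=v_k$ in general, and let $\psi_k^0$ be the convex function in (A2) when (A2) is assumed. Put
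$$\psi_k(y)=4\int_0^\infty e^{-4r}\psi_k^0(y+r)\,dr,\qquad \chi_k(z)=\operatorname{sign}(z)\{\min(|z|,1)+\psi_k^{1/2}(|z|)-\psi_k^{1/2}(0)\}.$$
For independent standard Laplace variables $Z_{ik}$, let $a_{ik}=\chi_k(Z_{ik})$ and $b_{ik}=\psi_k(|Z_{ik}|)$. Write $A=\chi(Z)=(a_{ik})$, with rows $\mathbf a_i$.

**Lemma A.1.** *Omitting indices, $\xi\prec a\prec b^{1/2}\prec\xi$ and $\xi^2\prec b\prec\xi^2$. Also $Eb^{p/2}\lesssim1$ and $\psi(y)\lesssim e^{2y/p}$. For $h\ge1$,*
$$\{\chi(z)-\chi(z')\}^2\lesssim h^{-1}c(z,z')\,\Psi_h(z,z'), \tag{A.4}$$
*where $\Psi_h=h\{\psi(|z|)+\psi(|z'|)\}$ in general, and $\Psi_h=h+\psi(|z|)+\psi(|z'|+2h)$ under (A2).*

Proof. We have $1\le\psi^0(y)\le\psi(y)\le\sum_{r\ge0}e^{-4r}\psi^0(y+r+1)$, and $0\le\psi'\le4\psi$. Since $E|\xi|\gtrsim1$, we also have $1+|\xi|\prec\xi$ and $1+\xi^2\prec\xi^2$. Hence (A.2) gives $\xi^2\prec b\prec\xi^2$ and $\xi\prec b^{1/2}\prec\xi$. The moment bound follows, and Markov's inequality then bounds $\psi$.

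Moreover, $|\chi(z)|\le\psi^{1/2}(|z|)$ for all $z$, and $\chi(z)\ge\{\psi(z)/\psi(0)\}^{1/2}$ for $z\ge1$. So $a\prec b^{1/2}\prec a$ by (A.2).

The general form of (A.4) is immediate when $|z-z'|\ge1$. Otherwise it follows from $\psi'\le4\psi$.

Under (A2), $\psi$ is convex. The case $|z-z'|\ge h$ is again immediate. If $|z-z'|<h$, then $\psi'(|x|)\le D:=\psi(|z'|+2h)/h$ for all $x$ between $z$ and $z'$. On this range,
$$\{(\psi^{1/2})'\}^2\le\psi'\le D,\qquad \{\psi^{1/2}(y)-\psi^{1/2}(y')\}^2\le|\psi(y)-\psi(y')|\le D|y-y'| .$$
So the squared increment of $\operatorname{sign}(z)\{\psi^{1/2}(|z|)-\psi^{1/2}(0)\}$ is at most $2Dc(z,z')$. That of $\operatorname{sign}(z)\min(|z|,1)$ is at most $2c(z,z')$. □

By comparison, $M$ and $W$ change only by constant factors when $\Xi$ is replaced by $A$. The same is true of $H$ when $\xi_{ik}^2$ is replaced by $b_{ik}$.

Let $q'=(p+q)/2$ and $\theta_r=C_0(n/r)^{2/q'}$, where $C_0=C_0(p,K)$ is large. Order each column as $b_{(1)k}\ge\dots\ge b_{(n)k}$, and put
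$$D_k=\sum_{r\le n}(b_{(r)k}-\theta_r)_+,\qquad \Theta=E\max_t\sum_kt_k^2D_k .$$
The second part of the next lemma expresses the fact that one large term dominates a sum with log-convex tails; compare [9].

**Lemma A.2.** *In general, $\Theta\lesssim H+(W^2+H_1)\log(en)$. Under (A2), $\Theta\lesssim H$.*

Proof. Fix a column. We have $D\le\sum_rrb_{(r)}1\{b_{(r)}>\theta_r/2\}$, where $r\le n$ runs over the powers of two. Put $\gamma=1-q'/p$. The terms with $r<1/\gamma$ contribute $O(H)$ to $\Theta$.

Let $r\ge1/\gamma$, $m=\lfloor\gamma r\rfloor$, $x\ge\theta_r/2$ and $\pi=P(b>x)\lesssim x^{-p/2}$. If $C_0$ is large, then $en\pi/r\le(\pi/2)^\gamma$. With $S_m=\sum_{i\le m}\epsilon_ib_i^{1/2}$, it follows that
$$P(b_{(r)}>x)\le(en\pi/r)^r\le(\pi/2)^m\le P(m^{-2}S_m^2>x).$$
So the term indexed by $r$ is stochastically smaller than $CS_m^2/m$.

The variables $S_{mk}$ of the different columns are independent and symmetric. By (F1),
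$$E\max_t\sum_kt_k^2S_{mk}^2\le E\|(S_{mk})_k\|^2\lesssim mW^2+H_m\le m(W^2+H_1).$$
Summing over $r$ proves the first claim.

Under (A2), $\psi(y)=\psi(0)+\int(y-z)_+\,\varpi(dz)$ for a measure $\varpi$ on $[0,\infty)$. Let $x_r=3+\log(n/r)$, so that $\psi(x_r)\le\theta_r$ for large $C_0$. Writing $b_i=\psi(\eta_i)$, we obtain
$$D\le\int V_z\,\varpi(dz),\qquad V_z=\sum_r(\eta_{(r)}-z\vee x_r)_+ .$$

If $m$ is the index of the last positive summand, then $V_z\le\sum_{r\le m}(\eta_{(r)}-z\vee x_m)$, and all these differences are positive. Hence
$$E(e^{V_z/2};V_z>0)\le\sum_{m\ge1}\binom nm\big(2e^{-(z\vee x_m)}\big)^m\le\sum_{m\ge1}\min(2e^{-2},2ne^{1-z})^m\lesssim\min(1,ne^{-z}).$$
By the tail criterion, $V_z\prec(\eta+\log n-z)_+$. Integrating in $z$ gives $\mathcal K_y(D)\lesssim E\psi(y+\eta+\log n)$. So $D\prec\max_ib_i$ by (A.2), and comparison completes the proof. □

**Lemma A.3.** *Let $\ell_1=\lfloor\log_2n\rfloor$. There are maps $\pi_\ell:T\to T$, taking at most $2^{2^\ell}$ values, such that*
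$$\max_t\sum_{\ell=0}^{\ell_1}2^{\ell/2}|t-\pi_\ell t|\lesssim n^{-1/2}B .$$

Proof. Choose $2^n$ points of $T$ successively, each as far as possible from the previous ones, and call this set $T'$. If $T$ has fewer points, take $T'=T$.

Split each coordinate of a standard Gaussian vector $g$ according to whether $|g_k|\le2n^{1/2}$. By (A.3), the bounded part contributes $O(n^{-1/2}B)$ to $E\max_{T'}|\langle g,t\rangle|$. The other part has coordinate variances $O(e^{-n})$, so it contributes $O\{(2^ne^{-n})^{1/2}R\}$. By (A.1), $E\max_{T'}|\langle g,t\rangle|\lesssim n^{-1/2}B$.

The points of $T'$ are separated by at least the covering radius of $T'$ in $T$. By Sudakov's inequality, this radius is $O(B/n)$. The majorizing measure theorem ([20, Theorem 2.4.1]) gives sets $T_\ell\subset T'$ with at most $2^{2^\ell}$ points such that
$$\max_{t\in T'}\sum_\ell2^{\ell/2}\operatorname{dist}(t,T_\ell)\lesssim n^{-1/2}B .$$
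Take $\pi_\ell t$ to be a nearest point of $T_\ell$. □

### A.2 Proof of Proposition 3.1

By symmetrization and comparison,
$$E\|\mathcal U_2\|_\infty\lesssim E\max_{t,s}\Big|\sum_kt_ks_k\sum_r\epsilon_{rk}b_{(r)k}\Big| .$$
Split $b_{(r)k}$ into $\min(b_{(r)k},\theta_r)$ and its excess over $\theta_r$. The excesses contribute at most $\Theta$.

Since $q'>4$, both $\sum_r\theta_r$ and $\sum_r\theta_r^2$ are $O(n)$. By (A.3), the truncated terms contribute at most $CE\max_{t,s}|\sum_{i,k}\epsilon_{ik}t_ks_k|$. This is $O(RB)$, by the identity $4t_ks_k=(t_k+s_k)^2-(t_k-s_k)^2$ and the contraction inequality. Now apply (A.1) and Lemma A.2. □

### A.3 Proof of Proposition 3.2

We bound $E\max_t|At|_{(m)}$. The result for $\Xi$ follows by comparison. At the cost of a factor $\sqrt2$, assume that $m=2^{r_1+1}-1$. For $0\le r\le r_1$, let $I_r=\{2^r,\dots,2^{r+1}-1\}$ and $h_r=1+\frac14\log(n/2^r)$.

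*Sorting.* Let $t^*$ maximize $|At|_{(m)}$. Order the rows of $Z$ by decreasing $|\langle\mathbf a_i,t^*\rangle|$, and change their signs to make these inner products nonnegative. Then shuffle the rows within each block $I_r$ by independent uniform permutations. Call the first $m$ rows $\tilde Z$.

Let $y_r$ be the average of $\chi(\tilde Z)t^*$ over $I_r$. Each coordinate in $I_r$, $r\ge1$, is at most $y_{r-1}$. Hence $|At^*|_{(m)}^2\le3\sum_r2^ry_r^2$.

Fix a $1/2$-net of the unit sphere of $\mathbb R^{r_1+1}$ with at most $5^{r_1+1}$ points. It contains a random point $\beta$ such that
$$|At^*|_{(m)}\le2\sqrt3\,\langle u,\chi(\tilde Z)t^*\rangle,\qquad u_i=2^{-r/2}\beta_r\ \text{ for } i\in I_r. \tag{A.5}$$
Note that $|u|=1$.

*Coupling.* The number of ways to choose the row sets and the signs of blocks $0,\dots,r$ is at most
$$\prod_{r'\le r}2^{2^{r'}}\binom n{2^{r'}}\le\exp(C2^rh_r).$$
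For each fixed choice, the resulting matrix has the product Laplace law. Let $P(\beta)$ be the probability of the realized net point. Given $\beta$, blocks $0,\dots,r$ of $\tilde Z$ therefore have density at most $\exp(C2^rh_r)/P(\beta)$ with respect to the product law.

By the chain rule, the relative entropy of block $r$, given $\beta$ and the earlier blocks, has conditional mean at most $C2^rh_r-\log P(\beta)$ given $\beta$.

Apply (F3) to this conditional law for $r=0,1,\dots$ in turn, with independent randomization at each step. This produces a matrix $Z'$. Block $r$ of $Z'$ has the product Laplace law given $\beta$ and the earlier blocks of both matrices. So $Z'$ has independent Laplace entries and is independent of $\beta$.

The costs $c_r=\sum_{i\in I_r}\sum_kc(\tilde Z_{ik},Z_{ik}')$ satisfy $E(c_r\mid\beta)\lesssim2^rh_r-\log P(\beta)$. Moreover, for every $r$,
$$-E\log P(\beta)\le(r_1+1)\log5\lesssim h_0\le2^rh_r .$$
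Since $\sum_r\beta_r^2=1$, we obtain
$$E\sum_r\frac{\beta_r^2c_r}{2^rh_r}\lesssim1. \tag{A.6}$$

*Estimation.* By independence, $E\|\chi(Z')^{\rm T}u\|\lesssim W$. Write $h(i)=h_r$ for $i\in I_r$, and put $\Sigma_k=\sum_{i\le m}\Psi_{h(i)}(\tilde Z_{ik},Z'_{ik})$, where $\Psi$ is formed from $\psi_k$. By (A.4), (A.6) and two applications of the Cauchy-Schwarz inequality,
$$E\big|\langle u,\{\chi(\tilde Z)-\chi(Z')\}t^*\rangle\big|\lesssim\Big(E\max_t\sum_kt_k^2\Sigma_k\Big)^{1/2}. \tag{A.7}$$

The weights $h(i)$ are nonincreasing, and $\sum_{i\le m}h(i)\theta_i\lesssim m(n/m)^{2/q}$ because $q<q'$. By rearrangement,
$$\sum_{i\le m}h(i)\psi_k(|\tilde Z_{ik}|)\le\sum_{i\le m}h(i)b_{(i)k}\lesssim m(n/m)^{2/q}+D_k\log(en).$$
The same bound applies to $Z'$, after completing it to $n$ independent rows. So in general the expectation on the right of (A.7) is $O\{R^2m(n/m)^{2/q}+\Theta\log(en)\}$.

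Under (A2), the terms $h(i)$ and $\psi_k(|\tilde Z_{ik}|)$ of $\Sigma_k$ give the same bound without the logarithm. For the third term, let $n_i=\lceil(n/i)^{1/2}\rceil$. Then $2h(i)\le3+\log n_i$, and (A.2) gives
$$\psi_k\{|Z'_{ik}|+2h(i)\}\prec\max_{l\le n_i}\psi_k(\eta_l).$$

Since $\sum_{i\le m}n_i\le3n$, these maxima can be taken over disjoint groups among $3n$ independent rows. Their sum is at most the sum of the $m$ largest of these $3n$ entries. That sum is at most $3\sum_{i\le m}\theta_i$ plus three copies of $D_k$. By comparison, the third term contributes $O\{R^2m(n/m)^{2/q}+\Theta\}$.

The proposition follows from (A.5), (A.7) and Lemma A.2. □

### A.4 Proof of Proposition 3.3

Decoupling ([6, Theorem 3.1.1]) bounds $E\|\mathcal U_1\|_\infty$ by a constant times the expected norm of the off-diagonal part of $\Xi^{\rm T}\Xi'$. Let $P$ be a diagonal matrix with independent Bernoulli$(1/2)$ entries. The off-diagonal part equals $4E_P\{P\Xi^{\rm T}\Xi'(I-P)\}$. Conditioning on the retained columns and using Jensen's inequality bounds its expected norm by $4E\|\Xi^{\rm T}\Xi'\|$. This is the first inequality.

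By comparison, it remains to prove that $E\|A^{\rm T}A'\|\lesssim\Lambda$. Here we normalize $R=1$ and put
$$\Lambda=M+L_n(W^2+H)+n^{1/2}.$$
The last term is harmless by (A.1). Let $T'\subset T\cup(T-T)$ have Euclidean radius $R'$. Passing from $T$ to $T'$ multiplies $W^2$ and $H$ by at most 4. So Section A.3 gives
$$E\max_{t\in T'}|At|_{(m)}\lesssim\Lambda^{1/2}+R'm^{1/2}(n/m)^{1/q}. \tag{A.8}$$

If $\Lambda\ge n$, then $E\|A^{\rm T}A'\|\le(E\max_t|At|)^2\lesssim\Lambda$. Assume from now on that $\delta=\Lambda/n<1$.

Taking $m=1$ in (A.8) shows that $E\max_i\|\mathbf a_i\|\|\mathbf a_i'\|\lesssim\Lambda$. By (F1), it is therefore enough to prove $\|A^{\rm T}A'\|=O_P(\Lambda)$. In this subsection, $O_P$ means that each quantile is bounded with a constant depending only on $p$, $K$ and its level.

*Truncated chain.* Let $n_0=n\delta^2\in[1,n)$ and $\ell_0=\lfloor\log_2n_0\rfloor$. Put $\Delta_{\ell_0}t=\pi_{\ell_0}t$, and $\Delta_\ell t=\pi_\ell t-\pi_{\ell-1}t$ for $\ell_0<\ell\le\ell_1$. Since $B\lesssim\Lambda$, Lemma A.3 gives
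$$\sum_{\ell=\ell_0}^{\ell_1}2^{\ell/2}|\Delta_\ell t|\lesssim n_0^{1/2},\qquad\sum_\ell|\Delta_\ell t|\lesssim1,\qquad|t-\pi_{\ell_1}t|\lesssim\delta. \tag{A.9}$$

Let $f_{\ell,t}(\mathbf a)$ be $\langle\mathbf a,\Delta_\ell t\rangle$ clipped to $[-\tau_{\ell,t},\tau_{\ell,t}]$, where $\tau_{\ell,t}=|\Delta_\ell t|(n/2^\ell)^{1/q}$. There are at most $2^{2^{\ell+1}}$ such functions at level $\ell$. Put
$$F_t=\sum_\ell f_{\ell,t},\qquad e_t=\langle\cdot,t\rangle-F_t,\qquad\Gamma=\max_{\ell,t}2^{-\ell}\sum_i|f_{\ell,t}(\mathbf a_i)/\tau_{\ell,t}|^q,$$
with $0/0=0$.

Each sum in $\Gamma$ has terms in $[0,1]$ and mean $O(2^\ell)$. So (F2) and a union bound give $E\Gamma\lesssim1$. At level $\ell$, at most $2^\ell\Gamma$ rows are clipped, and
$$\big|(f_{\ell,t}(\mathbf a_i))_i\big|_4\le n^{1/4}\Gamma^{1/q}|\Delta_\ell t|. \tag{A.10}$$

Write
$$F_t(\mathbf a)F_s(\mathbf a')=\sum_\ell\Big\{f_{\ell,t}(\mathbf a)\sum_{\ell'\le\ell}f_{\ell',s}(\mathbf a')+f_{\ell,s}(\mathbf a')\sum_{\ell'<\ell}f_{\ell',t}(\mathbf a)\Big\}.$$
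The term at level $\ell$ ranges over at most $2^{2^{\ell+3}}$ functions. By (A.9) and (A.10), its Euclidean norm over the sample is $O\{n^{1/2}(\Gamma\Gamma')^{1/q}(|\Delta_\ell t|+|\Delta_\ell s|)\}$.

Since $F_t$ is odd, we may insert random signs $\epsilon_i$. Hoeffding's inequality, with a union bound over all levels, gives
$$E\max_{t,s}\Big|\sum_iF_t(\mathbf a_i)F_s(\mathbf a_i')\Big|\lesssim(nn_0)^{1/2}=\Lambda. \tag{A.11}$$
For i.i.d. $\zeta_i$ independent of $A$, the same argument gives
$$E\max_t\Big|\sum_i\epsilon_i\zeta_iF_t(\mathbf a_i)\Big|\lesssim\Lambda\,(E\zeta_1^4)^{1/4}. \tag{A.12}$$

*Groups of levels.* Let $\gamma=1-4/q>0$. There are at most $2\log_2(1/\delta)+2$ levels. Divide them into $O(1/\gamma)$ intervals $J$, each satisfying $2^{\max J-\min J}\le\delta^{-\gamma}$. Put
$$m_J=2^{\max J},\qquad t_J=\sum_{\ell\in J}\Delta_\ell t,\qquad F_{J,t}=\sum_{\ell\in J}f_{\ell,t},\qquad e_{J,t}=\langle\cdot,t_J\rangle-F_{J,t}.$$
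Then $t_J\in T\cup(T-T)$. By (A.9), $|t_J|\le R_J:=C(n_0/2^{\min J})^{1/2}$ and $|F_{J,t}|\le\tau_J:=R_J(n/2^{\min J})^{1/q}$. The choice of $\gamma$ ensures that
$$m_J\tau_J^2\lesssim n_0\delta^{-\gamma-4/q}=\Lambda. \tag{A.13}$$

By the $q$th moment bound, the clipping error at level $\ell$ has $L^1$ norm $O\{|\Delta_\ell t|(2^\ell/n)^{1-1/q}\}$ and $L^2$ norm $O\{|\Delta_\ell t|(2^\ell/n)^{1/2-1/q}\}$. With (A.9), this gives
$$E|e_t(\mathbf a_1)|\lesssim\delta,\qquad Ee_{J,t}^2(\mathbf a_1)\lesssim\delta^{2-4/q}\le\delta. \tag{A.14}$$

*Residuals.* The function $e_{J,t}$ is nonzero on at most $2\Gamma m_J$ rows. Hence
$$\sum_ie_{J,t}^2(\mathbf a_i)\lesssim(1+\Gamma)\big\{|At_J|^2_{(m_J)}+m_J\tau_J^2\big\}.$$
By (A.8) and (A.13), the maximum of this over $t$ is $O_P(\Lambda)$. Also, (A.8) with $m=n$ gives $\max_t|A(t-\pi_{\ell_1}t)|^2=O_P(\Lambda)$. The number of groups is bounded, so
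$$U:=\max_t\sum_ie_t^2(\mathbf a_i)=O_P(\Lambda). \tag{A.15}$$

*Cross terms.* Fix $J$. Since $|e|\le\min(|e|,\tau_J)+e^2/\tau_J$,
$$\max_t\sum_i|e_t(\mathbf a_i)F_{J,s}(\mathbf a_i')|\le U+Y_s,\qquad Y_s=\max_t\sum_i\min\{|e_t(\mathbf a_i)|,\tau_J\}\,|F_{J,s}(\mathbf a_i')|.$$
There are at most $2^{4m_J}$ different variables $Y_s$, and their summands lie in $[0,\tau_J^2]$. By (F2) and (A.13), $E\max_sY_s\lesssim\max_sEY_s+\Lambda$.

Fix $s$ and put $\zeta_i=F_{J,s}(\mathbf a_i')$. By (A.9), $E\zeta_1^4\lesssim1$. Symmetrization and contraction, followed by (A.12) and (A.14), give
$$EY_s\lesssim nE|\zeta_1|\max_tE|e_t(\mathbf a_1)|+E\max_t\Big|\sum_i\epsilon_i\zeta_ie_t(\mathbf a_i)\Big|\lesssim\Lambda+E\|A^{\rm T}\zeta\|.$$
Finally, $\zeta=A's_J-(e_{J,s}(\mathbf a_i'))_i$. The definitions of $M$ and $W$, together with (A.14), yield
$$E\|A^{\rm T}\zeta\|\lesssim M+W(n\delta)^{1/2}\lesssim\Lambda.$$

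To conclude, expand $\langle\mathbf a_i,t\rangle\langle\mathbf a_i',s\rangle=(F_t+e_t)(\mathbf a_i)(F_s+e_s)(\mathbf a_i')$ and sum over $i$. The first term is controlled by (A.11). The two cross terms are $O_P(\Lambda)$ by the preceding step. The last term is at most $(UU')^{1/2}$, which is $O_P(\Lambda)$ by (A.15). □

### A.5 Proofs of Theorems 2.1 and 2.2

Proof of Theorem 2.1. The upper bound follows from Propositions 3.1 and 3.3 and from (A.1). For the lower bound, put $\mathcal E=E\|\Xi^{\rm T}\Xi-nI\|$.

Expanding in the scores gives
$$V(x,x')=\sum_{k<l}\{\phi_k(x)\phi_l(x')+\phi_l(x)\phi_k(x')\}^2+\sum_k\phi_k^2(x)\phi_k^2(x')\operatorname{var}(\xi_k^2).$$
Comparing this with the Gaussian case, in which $\operatorname{var}(\xi_k^2)=2$, we get
$$V(x,x')\gtrsim G(x,x)G(x',x'). \tag{A.16}$$
Since $p/2>2$, Rosenthal's and Hölder's inequalities at a point where $G(x,x)=R^2$ give $\mathcal E\gtrsim n^{1/2}R^2$.

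Resample each column of $\Xi$ independently with probability $1/2$, and take the conditional expectation given $\Xi$. This turns $\mathcal U_1+\mathcal U_2$ into $\mathcal U_1/4+\mathcal U_2/2$ without increasing the expected norm. So $E\|\mathcal U_1\|_\infty+E\|\mathcal U_2\|_\infty\lesssim\mathcal E$. Also $E|\xi_k^2-1|\gtrsim1$ by (A1), and therefore $\xi_k^2\prec\xi_k^2-1$.

*The term $H$.* Center and symmetrize the variables $\max_i\xi_{ik}^2$. Then use contraction to restore the entries that are not maximal in their column. This gives
$$H\le R^2(Kn)^{2/p}+2E\max_t\Big|\sum_{i,k}\epsilon_{ik}\xi_{ik}^2t_k^2\Big|\lesssim n^{1/2}R^2+E\|\mathcal U_2\|_\infty\lesssim\mathcal E.$$

Next let $F=\Xi^{\rm T}\Xi'+\Xi'^{\rm T}\Xi$. By reverse decoupling for symmetric kernels ([6, Theorem 3.1.1]), its off-diagonal part has expected norm $O(E\|\mathcal U_1\|_\infty)$. Its diagonal part has expected norm $O(E\|\mathcal U_2\|_\infty)$, because $\xi_k\xi_k'\prec\xi_k^2\prec\xi_k^2-1$. Thus $E\|F\|\lesssim\mathcal E$.

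*The term $W^2$.* Fix a unit vector $u$. Let $t=t(\Xi)\in T$ maximize $\langle u,\Xi t\rangle$, and let $s=t(\Xi')$. By independence,
$$E\langle\Xi t,\Xi's\rangle=|E\,\Xi t|^2\ge(E\|\Xi^{\rm T}u\|)^2.$$
By the Cauchy-Schwarz and Bessel inequalities,
$$|E\langle\Xi't,\Xi s\rangle|=\Big|\sum_{i,k,l}E(t_k\xi_{il})E(t_l\xi_{ik})\Big|\le\sum_k\sum_{i,l}\{E(t_k\xi_{il})\}^2\le R^2.$$
Hence $W^2\le E\|F\|+R^2\lesssim\mathcal E$.

*The term $M$.* Fix $s\in T\setminus\{0\}$, and let $\zeta=\Xi s$ and $\zeta'=\Xi's$. Then $Fs=\sum_i\zeta_i'\boldsymbol\xi_i+\sum_i\zeta_i\boldsymbol\xi_i'$. Put
$$l_i=\lfloor\zeta_i'/|s|\rfloor,\qquad\bar\zeta_i=E(\zeta_i'\mid l_i),\qquad\mathbf v_i=E(\boldsymbol\xi_i'\mid l_i).$$

We have $P_l:=P(l_i=l)\lesssim(1+|l|)^{-p}$. By Hölder's inequality in each direction, $|\mathbf v_i|\lesssim P_l^{-1/p}$ on $\{l_i=l\}$. So $E|\mathbf v_i|^2\lesssim\sum_lP_l^{1-2/p}\lesssim1$. Conditioning on $\Xi$ and $(l_i)$ gives
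$$E\|\Xi^{\rm T}\bar\zeta\|\le E\|F\|+R\,E\Big|\sum_i\zeta_i\mathbf v_i\Big|\lesssim\mathcal E+n^{1/2}R^2\lesssim\mathcal E.$$

Finally, $|\zeta_i'|\le|\bar\zeta_i|+|s|$, and $E|\bar\zeta_i|=E|\zeta_i'|\gtrsim|s|$ because $l_i$ determines whether $\zeta_i'\ge0$. Thus $\zeta_i'\prec\bar\zeta_i$, and comparison gives $E\|\Xi^{\rm T}\zeta'\|\lesssim\mathcal E$. □

Proof of Theorem 2.2. Let $E_\kappa$ be conditional expectation given $\xi_1,\dots,\xi_\kappa$. Write $X=X_\le+X_>$ for the corresponding split of (1).

A centered variable $Y$ in a separable Banach space satisfies the central limit theorem if and only if it is a limit, in the norm $\mathrm{CLT}(\cdot)$, of centered square integrable finite-dimensional variables ([13, Section 10.1]). Conditional expectations contract this norm. By martingale convergence, for $Y=X$ or $Y=X\otimes X-G$,
$$Y\text{ satisfies the central limit theorem}\iff\mathrm{CLT}(Y-E_\kappa Y)\to0. \tag{A.17}$$

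*(a) implies (b).* Let $Y=X\otimes X-G$ and $\delta_\kappa=\mathrm{CLT}(Y-E_\kappa Y)\to0$. Conditioning $Y-E_\kappa Y$ on $(\xi_k)_{k>\kappa}$ gives $Y_>=X_>\otimes X_>-E(X_>\otimes X_>)$. So $\mathrm{CLT}(Y_>)\le\delta_\kappa$. The lower bound of Theorem 2.1, applied to $X_>$, yields
$$H_n\le(Kn)^{2/p}\sum_{k\le\kappa}\|\phi_k\|_\infty^2+C\delta_\kappa n^{1/2}.$$
Hence $H_n=o(n^{1/2})$.

We may assume that $\phi_1\ne0$. Conditioning on $\xi_1$ as well gives $Y_>+\xi_1(\phi_1\otimes X_>+X_>\otimes\phi_1)$. Let $x_0$ maximize $|\phi_1|$. Evaluation at $(x_0,x_0)$ and $(x_0,x)$ shows that, for any $f$,
$$\|\phi_1\otimes f+f\otimes\phi_1\|_\infty\ge\tfrac23\|\phi_1\|_\infty\|f\|_\infty .$$
By symmetrization and Jensen's inequality, $\mathrm{CLT}(X_>)\lesssim\mathrm{CLT}(\xi_1X_>)\le3\delta_\kappa/\|\phi_1\|_\infty\to0$. Now use (A.17).

*(b) implies (a).* Let $Z_i=\sup_k|\xi_{ik}|\,\|\phi_k\|_\infty$. Then $E\max_{i\le n}Z_i^2\le H_n=O(n^{1/2})$, which implies $P(Z_1>x)=O(x^{-4})$. By (F1), $\mu_3(X):=(E\|X\|_\infty^3)^{1/3}$ is finite. By martingale convergence, $\mu_3(X_>)\to0$.

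Let $u_1^*\ge u_2^*\ge\cdots$ be the ordered absolute values of $u$. Symmetrization and summation by parts give
$$E\Big\|\sum_iu_iX_i\Big\|_\infty\le4\,\mathrm{CLT}(X)\sum_iu_i^*i^{-1/2}\lesssim\mathrm{CLT}(X)\min\big\{|u|\log^{1/2}(en),\ n^{1/6}|u|_3\big\}.$$
In particular, $W_n^2\lesssim\mathrm{CLT}(X)^2\log(en)$.

Given the curves, the Gaussian process $\sum_ig_iX_i(x)X_i'(x')$ has mean squared increments at most
$$2\sum_i\|X_i'\|_\infty^2\{X_i(x)-X_i(y)\}^2+2\sum_i\|X_i\|_\infty^2\{X_i'(x')-X_i'(y')\}^2 .$$
Gaussian symmetrization and the Sudakov-Fernique inequality, applied on the symmetric set $T$, therefore give
$$E\Big\|\sum_iX_i\otimes X_i'\Big\|_\infty\lesssim E\Big\|\sum_ig_i\|X_i'\|_\infty X_i\Big\|_\infty\lesssim n^{1/2}\,\mathrm{CLT}(X)\,\mu_3(X).$$
Combining this with Proposition 3.1 and the first inequality of Proposition 3.3, we get
$$\limsup_nn^{1/2}E\|\bar G-G\|_\infty\lesssim\mathrm{CLT}(X)\,\mu_3(X). \tag{A.18}$$

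Let $\lambda^2=\mathrm{CLT}(X_>)+\mu_3(X_>)$, which tends to 0 as $\kappa\to\infty$. If $\lambda=0$, the rank is finite and (a) is clear. Otherwise, apply (A.18) to the process on two disjoint copies of $[0,1]$ that equals $\lambda X_\le$ on one copy and $\lambda^{-1}X_>$ on the other. This process also has $H_n=o(n^{1/2})$, and the right side of (A.18) is $O(\lambda^2)$.

For $\lambda\le1$, it follows that the terms of $n^{1/2}(\bar G-G)$ involving $X_>$ have expected norm $O(\lambda^2)$ in the limit superior. The remaining term is finite-dimensional and converges weakly. Letting $\kappa\to\infty$ proves tightness, and the finite-dimensional distributions converge by the classical central limit theorem. □

### A.6 Proofs of Corollaries 2.1 and 2.2 and Proposition 4.1

Proof of Corollary 2.1. Assumption (A1) holds with $p=(\nu+4)/2$. Assumption (A2) holds because $v_k(y)\asymp e^{2y/\nu}$. We have $\mathcal K_y(\max_{i\le n}\xi_{ik}^2)\asymp n^{2/\nu}\mathcal K_y(\xi_k^2)$, so $H_n\asymp n^{2/\nu}H_1$ by comparison.

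The Fuk-Nagaev inequality [16] states that, for independent centered $Y_i$ and $r>2$,
$$P\Big(\Big|\sum Y_i\Big|>x\Big)\le2\exp\Big(-c_rx^2\Big/\sum EY_i^2\Big)+C_rx^{-r}\sum E|Y_i|^r .$$
Apply it with $r=2\nu$ to the variables $\epsilon_iu_i\xi_{ik}1\{|u_i\xi_{ik}|\le x\}$, and add the probability that a truncation occurs. This gives
$$P\Big(\Big|\sum_i\epsilon_iu_i\xi_{ik}\Big|>x\Big)\le2e^{-cx^2/|u|^2}+C|u|_\nu^\nu x^{-\nu}.$$
So this sum is $\prec|u||g_k|+|u|_\nu|\xi_k|$, and by comparison $E\|\sum u_iX_i\|_\infty\lesssim|u|w+|u|_4\,\mu$.

Since $g_k\prec\xi_k$, we have $w\lesssim\mu$. Hence $W_n\asymp\mu$ and $\mathrm{CLT}(X)\lesssim\mu$. Using (A.1) and $R\lesssim w$, we also get
$$n^{1/2}Rw\lesssim M_n\lesssim n^{1/2}Rw+n^{1/4}R\mu\lesssim n^{1/2}Rw+\mu^2 .$$
Theorem 2.1 now gives (3).

Under (A3), the Borel-Cantelli lemma gives $\sum_k\|\phi_k\|_\infty^\nu<\infty$. So $\sup_k|\xi_k|\|\phi_k\|_\infty$ has a third moment, and by (F1) so does $\|X\|_\infty$. Therefore $\mathrm{CLT}(X_>)\lesssim E\|X_>\|_\infty\to0$. Also $H_1\le4E\|X\|_\infty^2<\infty$ by symmetrization, so $H_n=O(n^{2/\nu})$. This is condition (b). □

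Proof of Corollary 2.2 and Proposition 4.1. Let $h=1/(N_{\rm s}+1)$, let $B_J$ be the B-splines, and put $w_{Jj}=B_J(j/N)/(Nh)$. Then $\sum_jw_{Jj}=O(1)$ and $\sum_jw_{Jj}^2=O\{(Nh)^{-1}\}$.

The inverse of the theoretical Gram matrix of $\mathcal S$ has $\ell_\infty$ operator norm $O(h^{-2})$ ([5, Lemma A.3]). The empirical Gram matrix, with the diagonal removed, differs from it in boundedly many entries per row, each by $O(h/N)=o(h^2)$. Its inverse therefore obeys the same bound, and
$$\|\Pi z\|_\infty\le C\max_{J,J'}\Big|\sum_{j\ne j'}w_{Jj}w_{J'j'}z_{jj'}\Big|. \tag{A.19}$$
Identify a function with its values on the grid. Since $\Pi$ reproduces splines, $\|\Pi f-f\|_\infty\le C\inf_{f'\in\mathcal S}\|f-f'\|_\infty$. This tends to zero uniformly on compact subsets of $C([0,1]^2)$.

Let $\mathbf U_j=(X_i(j/N)+\sigma(j/N)\varepsilon_{ij})_{i\le n}$, and let $P$ be the centering projection on $\mathbb R^n$. Both $S_{jj'}$ and $S^*_{jj'}$ have the form $\mathbf U_j^{\rm T}\Omega\mathbf U_{j'}$, with $\Omega=n^{-1}P\operatorname{diag}(\omega)P$. Here $\omega_i=1$ for $S$, and $\omega_i=g_i-\bar g$ for $S^*$. In both cases $E\operatorname{tr}\Omega^2\le1/n$.

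Consider the terms that contain at least one measurement error. Since $j\ne j'$, orthogonality shows that their contribution to each weighted sum in (A.19) has second moment $O\{(nNh)^{-1}\}$. There are $O(h^{-2})$ such sums, and $Nh^3\to\infty$. So these terms contribute $o_p(n^{-1/2})$.

Under (b), $\|\bar X\|_\infty=O_p(n^{-1/2})$ and $\|n^{-1}\sum\omega_iX_i\|_\infty=o_p(1)$. So centering the $X_i$ also contributes $o_p(n^{-1/2})$. By Theorem 2.2, $n^{1/2}(\bar G-G)$ is tight, and by (A4), $\|\Pi G-G\|_\infty=o(n^{-1/2})$. Hence $\|\hat G-\bar G\|_\infty=o_p(n^{-1/2})$.

By the multiplier central limit theorem ([22, Theorems 2.9.2 and 2.9.6]), the process $n^{-1/2}\sum_i(g_i-\bar g)X_i\otimes X_i$ is tight, and its conditional law converges in probability to that of $\mathbb G$. By the bounds above, it differs from $n^{1/2}\Pi S^*$ by $o_p(1)$.

Finally, $V$ is the variance function of the continuous Gaussian field $\mathbb G$. So it is continuous, and it is positive by (A.16). The supremum norm of a nonzero centered continuous Gaussian field has a continuous distribution function. Both coverage statements follow. □

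## References

[1] Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

[2] Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[4] Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

[5] Cao, G., Wang, L., Li, Y. and Yang, L. Spline confidence envelopes for covariance function in dense functional/longitudinal data. Technical Report RM 689, Michigan State University.

[6] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

[7] Diao, T., Hu, X., Ulyanov, V. V. and Wang, H. (2026). Uniform concentration for α-subexponential random operators. arXiv:2603.09487.

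[8] Guédon, O., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2015). On the interval of fluctuation of the singular values of random matrices. arXiv:1509.02322.

[9] Hitczenko, P., Montgomery-Smith, S. J. and Oleszkiewicz, K. (1997). Moment inequalities for sums of certain independent symmetric random variables. *Studia Mathematica* **123**, 15–42.

[10] Jirak, M., Minsker, S., Shen, Y. and Wahl, M. (2024). Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948.

[11] Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110–133.

[12] Latała, R. and Strzelecka, M. (2023). Chevet-type inequalities for subexponential Weibull variables and estimates for norms of random matrices. arXiv:2309.04214.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

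[14] Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. *Stochastic Processes and their Applications* **126**, 3652–3680.

[15] Mendelson, S. and Paouris, G. (2012). On generic chaining and the smallest singular value of random matrices with heavy tails. *Journal of Functional Analysis* **262**, 3775–3811.

[16] Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* **7**, 745–789.

[17] Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* **15**, 897–919.

[18] Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing* **9**, 149–166.

[19] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587–600.

[20] Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Berlin.

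[21] Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices* **2018**, 6254–6289.

[22] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
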